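\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{\bf Minimax Spectral Estimation with Fixed Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the spectrum of a Gaussian time series can be estimated by an online algorithm that keeps $B$ bits. The main tool is an information inequality. At any given spectrum, such an algorithm is associated with a single time-shared bank of $B$ forgetting factor periodograms, and this bank bounds its Kullback--Leibler information against all alternatives at once, provided they add less power than the noise floor. We deduce a formula for the minimax error. It holds for every model whose unknown part lies below the noise floor, with any metric loss, and for every convex model of bounded dynamic range, with any seminorm loss. For parametric models and at least polylogarithmic memory, the formula is sharp up to logarithmic factors in the sample size. It is attained by a bank of periodograms that retunes its frequencies and forgetting factors, even when the spectrum changes at unknown times.
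\end{abstract}

\noindent{\it Keywords:} Streaming inference, forgetting factors, time series analysis, sequential design, logarithmic Sobolev inequality

\section{Introduction}

An online algorithm reads each observation once and keeps a summary of bounded size. With independent data, the summary holds the evidence gathered so far. With a time series it has a second job. The evidence lies in the relation between observations that arrive at different times, so part of the past must be carried forward before any evidence can be extracted from it. When memory is scarce, the algorithm has to choose that part without knowing the spectrum it is trying to estimate.

Kazi, Adams and Cohen (2025) ask for estimators of the spectral density function (SDF) with fixed memory, fixed cost per observation and temporal adaptivity. They propose a forgetting factor periodogram (FFP), stored at finitely many frequencies, and fit parametric models to it while tuning the forgetting factor. An earlier single-pass estimator is due to Xiao and Wu (2011). These constructions leave two questions unanswered. How much accuracy does fixed memory cost in a given model? Could some quite different use of the same memory do much better than a collection of periodograms?

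Work on inference with limited memory has concentrated on independent samples; see the survey of Berg, Ordentlich and Shayevitz (2023). Lower bounds are known for sparse means (Braverman et al., 2016), correlated coordinates (Dagan and Shamir, 2018), planted structures (Garg et al., 2026), non-Gaussian components (Pensia et al., 2026) and Gaussian means (Wu, Wang and Deng, 2026). Closer to our setting, Hadar et al.\ (2019) determine the communication needed to estimate one correlation, and Andersson and Yehudayoff (2025) study the space needed for online convolution. Issartel and Roueff (2026) and Issartel, Ly and Roueff (2026) obtain minimax rates for the SDF under local privacy, using divergence bounds for spectra that differ at one lag. We know of no published result that gives the cost of memory across general spectral models.

This paper answers both questions for a wide class of models. In Section 2 we describe a bank of FFPs by a \emph{design}, which records the fraction of time spent on each frequency and forgetting factor. In Section 3 we show that every $B$-bit algorithm, however nonlinear, obeys the same information inequality as a design of total weight $B$. The design depends on the true SDF but not on the alternative. This is what allows the inequality to measure the cost of searching for an unknown feature, a cost that is invisible when spectra are compared two at a time.

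In Section 4 we derive a formula for the minimax error and construct an adaptive bank that attains it. In Section 5 we show that temporal adaptivity costs one further logarithm. In Section 6 we evaluate the formula for a spectral peak of unknown frequency and for an echo of unknown delay. Proofs are in the appendices.

\section{Forgetting Factor Designs}

\subsection{Algorithms with fixed memory}

Throughout, $\{X_t\}$ is a real, zero-mean, stationary Gaussian process. Frequencies lie in $\mathbb{R}/\mathbb{Z}$, $|f|$ is the distance from $f$ to $0$, and $e(x)=\exp(i2\pi x)$. For an even function $g$ we write $g_k=\int g(f)e(kf)\,df$. All SDFs in a model satisfy
\begin{equation}\label{bounded}
m\le S(f)\le 1
\end{equation}
for some $m>0$; the upper bound fixes the units. We also fix $\eta\in[1/2,1)$. The positive constants $c$ and $C$, and those implied by $\lesssim$, depend only on $m$ and $\eta$, and may change between occurrences.

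\begin{definition}
For $B\ge1$, a \emph{$B$-bit algorithm} has states $W_t=\Phi_t(W_{t-1},X_t,R)$, each taking at most $2^B$ values. Here $R$ is a random seed independent of the data, $W_0$ is a function of $R$, and the $\Phi_t$ are arbitrary measurable maps. The output after $n$ observations is a function of $(W_n,R)$. The law of $(W_n,R)$ under the SDF $S$ is denoted by $P_S$.
\end{definition}

Only what is carried from one observation to the next is charged. The clock, the seed and the computation within a step are free.

\subsection{Probes and designs}

A \emph{probe} is a pair $p=(K,f)$, where the length $K=K_p$ is a power of two and $f$ is one of the $2K$ multiples of $1/(2K)$. The probe computes the FFP of a block of $K$ observations with forgetting factor $\lambda=1-1/(2K)$:
\[
\widehat S_p=\Big|\sum_{t=1}^K h_tX_te(-ft)\Big|^2,\qquad
h_t=\lambda^{K-t}\sqrt{\frac{1-\lambda^2}{1-\lambda^{2K}}}.
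\]
This needs one complex register, updated by $J_t=\lambda J_{t-1}+X_te(-ft)$. Since $\lambda^K\ge1/2$, we have $h_t^2\le4/K$. The mean of $\widehat S_p$ is $\mu_p(S)$, where
\[
\mu_p(g)=\sum_{|k|<K}\rho_K(k)\,g_k\,e(kf),\qquad
\rho_K(k)=\frac{\lambda^{|k|}-\lambda^{2K-|k|}}{1-\lambda^{2K}}.
\]
This is a weighted average of $g$, so $|\mu_p(g)|\le\|g\|_\infty$. Also $0\le\rho_K\le1$, with $\rho_K(k)\ge c$ for $|k|\le K/2$, and Parseval's identity gives
\begin{equation}\label{parseval}
\frac1K\sum_{p:\,K_p=K}\mu_p(g)^2=2\sum_{|k|<K}\rho_K(k)^2g_k^2.
\end{equation}

A probe returns one value of bounded variance every $K$ steps. It therefore gathers information about a change $g$ in the SDF at rate about $\mu_p(g)^2/K$. Suppose that $B$ probes can run at once, and that probe $p$ runs for a fraction $w_p$ of the time. This leads to the following definition.

\begin{definition}
The set $\cW(B,T)$ of \emph{designs} consists of all weights $w_p\in[0,1]$ on the probes of length at most $T$ with $\sum_pw_p\le B$. Each design defines a seminorm by
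\[
\|g\|_w^2=\sum_p w_p\,\frac{\mu_p(g)^2}{K_p}.
\]
\end{definition}

For $T<1$ the seminorm is zero. For $T\ge1$, (\ref{parseval}) gives
\begin{equation}\label{L2}
\|g\|_w^2\le2(1+\log_2T)\|g\|_2^2.
\end{equation}

\section{Information in Fixed Memory}

In sequential design, the divergence between two hypotheses is a sum over the available experiments, each weighted by its expected use under the first hypothesis (Chernoff, 1959). An arbitrary online algorithm sees all the data and chooses no experiments. Nevertheless, it satisfies a bound of the same form.

\begin{theorem}\label{info}
For every $B$-bit algorithm, every $n$ and every SDF $S$ satisfying (\ref{bounded}), there is a design $w\in\cW(B,32n)$ such that
\[
\KL(P_S\,\|\,P_{S'})\le Cn\,\|S-S'\|_w^2
\]
simultaneously for all SDFs $S'$ that satisfy (\ref{bounded}) and $S'\le S+\eta m$.
\end{theorem}

No smoothness or mixing condition is imposed, and no logarithm is lost. The alternatives need not approach $S$ as $n$ grows. They may remove any amount of power allowed by (\ref{bounded}), and may add up to a fraction $\eta$ of the noise floor $m$ at each frequency.

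The proof, in Appendix A, has two steps. First, a logarithmic Sobolev inequality bounds the divergence by a quadratic form in $S-S'$ whose coefficients do not depend on $S'$. The form measures how well the state predicts linear filters of the past. Second, the entropy of the state is divided among time scales and frequencies, and this division produces the design.

\section{Online Spectral Estimation}

\subsection{The minimax error}

Let $\cS$ be a model, that is, a set of SDFs satisfying (\ref{bounded}), and let $d$ be a pseudometric on $\cS$. For example, $d$ may be the distance between parameters or between values of a functional. A partition of $\cS$, with distance one between its parts, gives a testing problem. Let $r(B,n)$ be the infimum of all $r$ for which some $B$-bit algorithm outputs $\widehat S\in\cS$ after $n$ observations with
\[
P_S\{d(\widehat S,S)\le r\}\ge3/4\qquad\text{for all }S\in\cS.
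\]

\begin{definition}
The \emph{design modulus} of the model is
\[
\omega(B,T)=\sup_{\bar S\in\operatorname{conv}\cS}\ \inf_{w\in\cW(B,T)}\
\diam\big\{S\in\cS:\ T\|S-\bar S\|_w^2\le1\big\},
\]
where the diameter is measured with $d$, and is zero for the empty set.
\end{definition}

In words, an opponent names a reference spectrum, we choose a design, and the modulus is the size of the set that our design cannot tell from the reference. It is nonincreasing in $B$ and $T$. The definition is modelled on the modulus of continuity of Donoho and Liu (1991), the extended teaching dimension of Heged\H{u}s (1995) and the constrained decision-estimation coefficient of Foster, Golowich and Han (2023).

The lower bound requires one condition. The upper bound does not.

\begin{assumption}\label{weak}
At least one of the following holds.
\begin{itemize}
\item[(a)] $S'\le S+\eta m$ for all $S,S'\in\cS$.
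\item[(b)] $\cS$ is convex and $d(S,S')$ is a seminorm of $S-S'$.
\end{itemize}
\end{assumption}

Case (a) includes every model in which a known background spectrum, at least $m$, is added to an unknown signal spectrum, at most $\eta m$. The family of signals is otherwise arbitrary.

For the upper bound, fix a horizon $N\ge3$. Let $H\ge\log N$ be such that $\cS$ is covered by at most $\exp(H)$ balls of $L^2$ radius $1/N$ with centres in $\cS$. For a model with a fixed number of bounded parameters, and a Lipschitz constant polynomial in $N$, we can take $H=O(\log N)$.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] Under Assumption \ref{weak}, for all $B$ and $n$,
\[
r(B,n)\ge c\,\omega(B,Cn).
\]
\item[(ii)] For every model, if $B\ge CH^2$ and $n\le N$, then
\[
r(B,n)\le2\,\omega\Big(B,\frac{n}{CH^4\log^5N}\Big).
\]
This bound is attained by an algorithm that uses the data only through FFPs.
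\end{itemize}
\end{theorem}

For parametric models satisfying Assumption \ref{weak}, the two bounds differ only by constants and by logarithmic factors in the sample size. No other use of the memory can therefore improve on an adaptive bank of FFPs by more than such factors.

The theorem has three limits. The gap grows with $H$, so it is not sharp for large nonparametric classes. We do not know whether (i) holds for non-convex models with strong signals. Finally, the algorithm below updates its bank in $O(B)$ operations per observation, but we do not bound the computation needed to retune it.

\subsection{An adaptive bank of periodograms}\label{algorithm}

A design may share its time among far more probes than can be stored, so their results cannot all be kept. We keep a result only when it rules out many candidates. A related device gives low-memory simulations of statistical query algorithms (Steinhardt, Valiant and Wager, 2016; Feldman, 2017).

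Put $b=\lfloor cB/\log N\rfloor$ and $M=\lceil CH^2\rceil$. A \emph{task} consists of a set $\cG$ of at most $b$ probes of a common length $K$, and a positive integer $q$. To run the task, we average each of its periodograms over $Mq$ consecutive blocks. The task defines the pseudometric
\[
\delta(S,S')=\Big(q\sum_{p\in\cG}\mu_p(S-S')^2\Big)^{1/2}.
\]
The algorithm maintains a set $\cV$ of candidates, initially the centres of the cover. For a given task, a \emph{ball} is a set $\{S\in\cV:\delta(S,S')\le1/5\}$ with $S'\in\cV$. A ball is \emph{large} if it contains more than half of $\cV$. Lemmas \ref{split} and \ref{tasks} in Appendix B assign a list of tasks to each $\cV$. One round proceeds as follows.

\begin{enumerate}
\item Run the next task on the list. Find $\widetilde S\in\cV$ whose means $(\mu_p(\widetilde S))_{p\in\cG}$ fit the averages best in least squares.
\item If the ball around $\widetilde S$ is not large, replace $\cV$ by this ball, record $\widetilde S$ and the index of the task, and begin a new round. Otherwise discard the result and return to step 1.
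\item If the list is exhausted, let $\cU$ be the set of candidates that belong to some large ball for every task. If $|\cU|>\frac34|\cV|$, output a member of $\cU$. Otherwise replace $\cV$ by $\cU$, record a blank, and begin a new round.
\end{enumerate}

If $\cV$ becomes empty, the output is arbitrary. The set $\cV$ is never stored, since the records determine it.

\section{Temporal Adaptivity}

Now let the stream consist of stationary Gaussian segments whose SDFs lie in $\cS$. The change-points are deterministic, and their number and positions are unknown. At time $t$, let $S_t$ be the current SDF and let $a_t$ be the number of observations so far in the current segment.

\begin{theorem}\label{track}
If $B\ge CH^2\log N$, there is a $B$-bit algorithm whose output at each time $t\le N$ satisfies, with probability at least $3/4$,
\[
d(\widehat S_t,S_t)\le6\,\omega\Big(B,\frac{a_t}{CH^4\log^6N}\Big).
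\]
Under Assumption \ref{weak}, no $B$-bit algorithm can guarantee an error below $c\,\omega(B,Ca_t)$ with this probability, even if it knows the change-points.
\end{theorem}

Thus one algorithm, up to these factors, both recovers from a change as fast as its memory allows and continues to improve for as long as the process is stable.

\section{Examples}

In this section $D\in[2,N]$ is a power of two and $0<A\le1/8$. Both models satisfy Assumption \ref{weak}(a) with absolute constants, and have $H=O(\log N)$. Statements about attainable errors assume $B\ge C\log^2N$.

\subsection{A peak of unknown frequency}

A damped oscillation in white noise is a real-valued, weak-signal analogue of the inertial oscillations tracked by Kazi, Adams and Cohen (2025). Let $S_\theta=1/2+g^\theta$, where
\[
g^\theta_k=\frac AD\Big(1-\frac1D\Big)^{|k|}\cos(2\pi\theta k),\qquad\theta\in[1/8,3/8].
\]
The peak has height of order $A$ and width of order $1/D$. The loss is $|\theta-\theta'|$. Put $n_B=DA^{-2}(1+D/B)$.

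Take $\theta$ uniform on a sufficiently fine grid, and let $\bar S$ be the mean of $S_\theta$. Parseval's identity in $\theta$ gives $\E\,\mu_p(g^\theta)^2\lesssim K_pA^2/D^2$. Hence $\E\|S_\theta-\bar S\|_w^2\lesssim BA^2/D^2$ for every design. By Markov's inequality, $\omega(B,T)\ge c$ when $T\le cD^2/(BA^2)$. By (\ref{L2}), the same holds when $T(1+\log_2T)\le cD/A^2$.

In the other direction, (\ref{parseval}) gives
\begin{equation}\label{peak}
\sum_{K_p=2D}\mu_p(g^\theta-g^{\theta'})^2
\gtrsim\frac{A^2}{D}\sum_{k=1}^D(\cos2\pi\theta k-\cos2\pi\theta'k)^2
\gtrsim A^2\min(1,D^2|\theta-\theta'|^2).
\end{equation}
If $T\ge Cn_B$, the uniform design on these probes therefore confines the set in the definition of $\omega$ to an interval of length $1/D$. Summation by parts gives
\[
|\partial_\theta\mu_{(2D,f)}(g^\theta)|\lesssim AD\big(1+D\min_\pm|f\pm\theta|\big)^{-1}.
\]
So, for $\theta$ and $\theta'$ in that interval, a bounded number of probes near it and its mirror image carry half of the left side of (\ref{peak}). Averaging the uniform design with one concentrated on those probes gives $\omega(B,T)\lesssim(A^2DT)^{-1/2}$.

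There is therefore a threshold at $n_B$, up to logarithmic factors. Below it, the error in the frequency is of constant order. Above it, the error is $(A^2Dn)^{-1/2}$, which is the offline rate because $\|g^\theta-g^{\theta'}\|_2^2\lesssim A^2D|\theta-\theta'|^2$. Memory delays finding the peak, but costs at most logarithmic factors in precision once it is found.

\subsection{An echo of unknown delay}

Let $S_k(f)=1/2+A\cos(2\pi kf)$ for integers $D<k\le2D$, and suppose that $k$ must be identified. Probes of length at most $D$ have the same mean for all $k$. Hence, for $k\ne k'$ and every design,
\[
\|S_k-S_{k'}\|_w^2\lesssim A^2\min(B/D,\ 1+\log_2T).
\]
By (\ref{parseval}), the uniform design on the probes of length $4D$ gives $\|S_k-S_{k'}\|_w^2\gtrsim A^2\min(B/D,1)$. Up to logarithmic factors, the required sample size is thus $D+A^{-2}(1+D/B)$. For $A=D^{-1/2}$ and $B\le D$, this is $D^2/B$, compared with $D$ when memory is unrestricted.

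This quadratic loss is the largest that the modulus allows. There are at most $4T$ probes of length at most $T$, and weighting them equally shows that $\omega(B,T+4T^2/B)\le\omega(\infty,T)$ in every model.

\appendix

\section{Proof of the Information Inequality}

Fix the algorithm and the SDF $S$, and put $\sigma^2=(1-\eta)m$. Under $S$ we can write
\begin{equation}\label{decomp}
X_t=Y^*_t+\sigma Z_t,
\end{equation}
where $Z$ is standard Gaussian white noise and $Y^*$ is an independent Gaussian process with spectrum $S-\sigma^2$. For a real sequence $(g_k)$, put
\[
L_t=\sum_{k=1}^{t-1}g_kZ_{t-k}.
\]

The first lemma begins by removing a Gaussian component common to the two hypotheses, as in Issartel and Roueff (2026), and applying the usual chain rule. That component depends on $S'$. The rest of the proof eliminates this dependence. We use the logarithmic Sobolev inequality of Gross (1975): if $\psi$ is a smooth positive probability density with respect to $\gamma=\mathcal N(0,v)$, then
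\begin{equation}\label{lsi}
\int\psi\log\psi\,d\gamma\le\frac v2\int\frac{(\psi')^2}{\psi}\,d\gamma.
\end{equation}

\begin{lemma}\label{predict}
Let $S'$ be as in Theorem \ref{info} and let $g=S-S'$. With expectations taken under (\ref{decomp}),
\[
\KL(P_S\,\|\,P_{S'})\le Cng_0^2+\frac1{2\sigma^4}\sum_{t=1}^n\E\big(\E[L_t\mid W_{t-1},Y^*,R]\big)^2.
\]
\end{lemma}

\begin{proof}
Under either hypothesis, write $X=Y+V$ with $Y$ and $V$ independent, where $Y$ is Gaussian with spectrum $S'-m$. Under $S'$, the process $V$ is white noise of variance $m$. Under $S$, it has spectrum $m+g\ge\sigma^2$ and variance $v=m+g_0\ge\sigma^2$.

Let $\Delta_t$ be the divergence of the law of $(W_t,Y,R)$ under $S$ from its law under $S'$. Then $\Delta_0=0$ and $\KL(P_S\|P_{S'})\le\Delta_n$. The triple $(W_t,Y,R)$ is a function of $(W_{t-1},Y,R)$ and $V_t$, and under $S'$ these two are independent. Data processing and the chain rule give
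\begin{equation}\label{chain}
\Delta_t-\Delta_{t-1}\le\KL\big(\mathcal N(0,v)\,\|\,\mathcal N(0,m)\big)+I(V_t;W_{t-1},Y,R),
\end{equation}
where $I$ is mutual information under $S$. The first term is at most $Cg_0^2$.

From now on we work under $S$. Write $V=U+\sigma Z$, where $Y$, $U$ and $Z$ are independent and $U$ has spectrum $m+g-\sigma^2$. Then (\ref{decomp}) holds with $Y^*=Y+U$. For $s<t$ we have $\operatorname{Cov}(U_s,V_t)=g_{t-s}$, so
\[
X_s=Y_s+U'_s+\frac{g_{t-s}}{v}V_t+\sigma Z_s,\qquad1\le s<t,
\]
where $Y$, $(U'_s)_{s<t}$, $V_t$ and $(Z_s)_{s<t}$ are independent. Changing the value $x$ of $V_t$ thus has the same effect on the past as shifting the mean of $Z$. Differentiating the Gaussian density of $Z$, we obtain, for each state $y$,
\[
\frac{\partial}{\partial x}\Pr(W_{t-1}=y\mid V_t=x,Y,R)
=\frac1{\sigma v}\E\big[L_t\mathbf 1\{W_{t-1}=y\}\mid V_t=x,Y,R\big].
\]
Given $W_{t-1}=y$, $Y$ and $R$, the density of $V_t$ with respect to $\mathcal N(0,v)$ is
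\[
\psi(x)=\frac{\Pr(W_{t-1}=y\mid V_t=x,Y,R)}{\Pr(W_{t-1}=y\mid Y,R)}.
\]
It is smooth and positive, and $\psi'(x)/\psi(x)=\E[L_t\mid W_{t-1}=y,V_t=x,Y,R]/(\sigma v)$. Averaging (\ref{lsi}) gives
\[
I(V_t;W_{t-1},Y,R)\le\frac1{2\sigma^2v}\E\big(\E[L_t\mid W_{t-1},V_t,Y,R]\big)^2.
\]
By Jensen's inequality, the right side can only increase if we condition on $(W_{t-1},Y,U,Z_t,R)$. The vector $(Z_s)_{s<t}$ is independent of $(Y,U,Z_t,R)$, and $W_{t-1}$ depends on these four variables only through $(Y^*,R)$. The new conditional expectation therefore equals $\E[L_t\mid W_{t-1},Y^*,R]$. Summing (\ref{chain}) completes the proof.
\end{proof}

Given $(Y^*,R)$, the algorithm is a deterministic $B$-bit algorithm with input $Z$. We next bound how well such an algorithm can predict $L_t$. The telescoping of entropies below follows Braverman, Garg and Woodruff (2020). Bounding a posterior mean by information is standard; compare Barnes, Han and \"Ozg\"ur (2020).

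Let $\chi$ be the continuous function that vanishes outside $(4,16)$, equals one at $8$, and is linear on $[4,8]$ and on $[8,16]$. In sums, $K$ ranges over the powers of two with $1\le K\le n$. Then $\sum_K\chi(k/K)=1$ for $8\le k\le n$. Put
\[
G_K(f)=\sum_{k\ge1}\chi(k/K)\,g_k\,e(kf).
\]

\begin{lemma}\label{allocate}
For every deterministic $B$-bit algorithm with input $Z$, there are functions $a_K$ with
\begin{equation}\label{budget}
0\le a_K\le16,\qquad\sum_KK\int a_K(f)\,df\le7B,
\end{equation}
such that, for every real sequence $(g_k)$,
\begin{equation}\label{energy}
\sum_{t=1}^n\E\big(\E[L_t\mid W_{t-1}]\big)^2\le2n\sum_{k=1}^7g_k^2+10n\sum_K\int|G_K|^2a_K.
\end{equation}
\end{lemma}

\begin{proof}
Extend $Z$ independently to $t\le0$, and let $W_t$ be the constant $W_0$ there. Let $\cF_t$ be generated by $(Z_s)_{s\le t}$. Write $\|\cdot\|$ for the $L^2$ norm of a random variable. For given $K$, define
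\[
z_{s,j}=\E[Z_{s+j}\mid W_s,W_{s+17K}]\quad(1\le j\le16K),\qquad
a_K(f)=\frac1{nK}\sum_s\Big\|\sum_{j=1}^{16K}z_{s,j}e(jf)\Big\|^2.
\]
The sum is over the $n$ values of $s$ with $1\le s+17K\le n$; for smaller $s$, all $z_{s,j}$ vanish. Conditional expectation is a contraction, so $a_K\le16$.

\emph{The memory budget.} Put $u=s+17K$. A distribution with mean vector $z$ has divergence at least $|z|^2/2$ from the standard Gaussian. Writing $\Ent$ for Shannon entropy in nats, and using the Markov property of the states, we get
\[
\sum_j\|z_{s,j}\|^2\le2I(Z_{s+1},\dots,Z_{s+16K};W_u\mid W_s)
=2\big[\Ent(W_u\mid\cF_{u-17K})-\Ent(W_u\mid\cF_{u-K})\big].
\]
For fixed $u$, the function $k\mapsto\Ent(W_u\mid\cF_{u-k})$ is nondecreasing, with values in $[0,B\log2]$. Each integer lies in at most five of the intervals $(K,17K]$. The sum of the right side over $K$ is thus at most $10B\log2\le7B$. Averaging over $u$ and applying Parseval's identity proves (\ref{budget}).

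\emph{Separation of scales.} Fix $t$, and put $L_t^K=\sum_k\chi(k/K)g_kZ_{t-k}$. Inputs at nonpositive times are independent of $W_{t-1}$, so
\begin{equation}\label{short}
\|\E[L_t\mid W_{t-1}]\|^2\le2\sum_{k=1}^7g_k^2+2\Big\|\E\Big[\sum_KL_t^K\Bigm|W_{t-1}\Big]\Big\|^2.
\end{equation}
For each $K$, choose an integer $l_K\in(2K,3K]$, and set $s_K=t-l_K-16K$ and $u_K=s_K+17K$. Then $L_t^K$ involves only inputs at times in $(s_K,s_K+16K]$. Every time in $(s_K,u_K]$ precedes $t$ by between $K$ and $19K$ steps, so each time belongs to at most five of these intervals.

Let $\phi$ be a function of $W_{t-1}$ with $\|\phi\|\le1$. For $s\le t-1$, the martingale $\phi_s=\E[\phi\mid\cF_s]$ is a function of $W_s$. The variable $L_t^K$ is centred, $\cF_{u_K}$-measurable and independent of $\cF_{s_K}$. Therefore
\[
\E[\phi L_t^K]=\E\big[(\phi_{u_K}-\phi_{s_K})\,\E[L_t^K\mid W_{s_K},W_{u_K}]\big].
\]
Martingale increments are orthogonal, so $\sum_K\|\phi_{u_K}-\phi_{s_K}\|^2\le5$. Applying the Cauchy--Schwarz inequality and taking the supremum over $\phi$ gives
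\begin{equation}\label{scales}
\Big\|\E\Big[\sum_KL_t^K\Bigm|W_{t-1}\Big]\Big\|^2\le5\sum_K\|\E[L_t^K\mid W_{s_K},W_{u_K}]\|^2.
\end{equation}

\emph{Passage to frequencies.} Fix $K$ and put $\beta_k=\chi(k/K)g_k$, which is zero outside $4K<k<16K$. With $s=s_K$, the conditional expectation on the right of (\ref{scales}) is $\sum_j\beta_{t-s-j}z_{s,j}$. Average its squared norm over the $K$ choices of $l_K$, and sum over $t\le n$. Each pair $(s,t)$ occurs at most once, so the result is at most
\[
\frac1K\sum_s\sum_{t\in\mathbb Z}\Big\|\sum_j\beta_{t-s-j}z_{s,j}\Big\|^2=n\int|G_K|^2a_K,
\]
by Parseval's identity. With (\ref{short}) and (\ref{scales}), this proves (\ref{energy}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{info}]
Apply Lemma \ref{allocate} conditionally on $(Y^*,R)$, and average the functions $a_K$ over $(Y^*,R)$. The averages satisfy (\ref{budget}) and do not depend on $S'$. By Lemma \ref{predict},
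\begin{equation}\label{combined}
\KL(P_S\|P_{S'})\lesssim n\sum_{k=0}^7g_k^2+n\sum_K\int|G_K|^2a_K.
\end{equation}
It remains to express this through probes. Discrete Fourier inversion over the $64K$ probes of length $32K$ gives
\[
G_K(f)=\sum_{p=(32K,f')}\kappa(f-f')\mu_p(g),\qquad
\kappa(f)=\frac1{64K}\sum_{4K<k<16K}\frac{\chi(k/K)}{\rho_{32K}(k)}\,e(kf).
\]
As a function of $k/K$, the ratio in the last sum is continuous, bounded and supported on $[4,16]$, and its derivative has bounded variation, all uniformly in $K$. Its values at the integers $k$ thus have absolute sum $O(K)$, and their second differences have absolute sum $O(1/K)$. Summing by parts twice gives $|\kappa(f)|\lesssim(1+K|f|)^{-2}$. In particular, $\sum_{f'}|\kappa(f-f')|\lesssim1$ and $\int|\kappa|\lesssim1/K$. By the Cauchy--Schwarz inequality,
\[
\int|G_K|^2a_K\lesssim\sum_{p=(32K,f')}w'_p\frac{\mu_p(g)^2}{32K},\qquad
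w'_p=32K\int|\kappa(f-f')|\,a_K(f)\,df.
\]
By (\ref{budget}), each $w'_p$ is $O(1)$, and their total over all lengths is $O(B)$. Also set $w'_p=1$ for the $32$ probes of length $16$. By (\ref{parseval}), these control the first sum in (\ref{combined}). Dividing $w'$ by a sufficiently large constant gives the required design.
\end{proof}

\section{Proof of the Minimax Bounds}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Suppose that an algorithm has error at most $r$ with probability at least $3/4$ throughout $\cS$. Fix $\bar S\in\operatorname{conv}\cS$, and let $w$ be the design given by Theorem \ref{info} at $\bar S$. Take $T=Cn$ with $C$ large, and put $\mathcal E=\{S\in\cS:T\|S-\bar S\|_w^2\le1\}$.

In case (a), every $S\in\mathcal E$ satisfies $S\le\bar S+\eta m$, so $\KL(P_{\bar S}\|P_S)<1/8$. By Pinsker's inequality, $P_{\bar S}\{d(\widehat S,S)\le r\}>1/2$. Any two of these events intersect, so $\diam\mathcal E\le2r$.

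In case (b), apply the same argument to the spectra $\bar S+(m/2)(S-\bar S)$ with $S\in\mathcal E$. They belong to $\mathcal E$ and are at most $\bar S+\eta m$. This gives $(m/2)\diam\mathcal E\le2r$. In both cases, take the supremum over $\bar S$.
\end{proof}

For the upper bound, we first need a design that makes progress whatever the truth is. The mean of the candidates is not a suitable reference, because a few distant candidates can distort it. An optimality condition shows that it suffices to discard those that a single design exposes.

\begin{lemma}\label{split}
For every finite nonempty $\cV\subset\cS$ there is $w\in\cW(B,T)$ with the following property. If $\cU\subset\cV$ and $\|S-S'\|_w^2\le1/(10T)$ for all $S,S'\in\cU$, then $|\cU|\le\frac34|\cV|$ or $\diam\cU\le\omega(B,T)$.
\end{lemma}

\begin{proof}
Put $\tau=1/(5T)$, and let $S$ and $S'$ be independent and uniform on $\cV$. Let $w^*$ minimise $\E\exp(-\|S-S'\|_w^2/\tau)$ over the compact convex set $\cW(B,T)$. The squared seminorm is linear in $w$. The first-order condition therefore gives, for every design $w$,
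\begin{equation}\label{firstorder}
\E\Big[\|S-S'\|_w^2\exp\big(-\|S-S'\|_{w^*}^2/\tau\big)\Big]
\le\E\Big[\|S-S'\|_{w^*}^2\exp\big(-\|S-S'\|_{w^*}^2/\tau\big)\Big]\le\tau\exp(-1).
\end{equation}
Suppose that some $\cV'\subset\cV$ with $|\cV'|>\frac34|\cV|$ has all its squared $w^*$-distances at most $\tau$. If there is no such set, then $w^*$ has the required property.

Let $\bar S$ be the mean of $\cV'$. Restricting (\ref{firstorder}) to $\cV'\times\cV'$ gives, for every design $w$,
\[
\frac{2|\cV'|}{|\cV|}\,\E\big[\|S-\bar S\|_w^2\mathbf 1\{S\in\cV'\}\big]
=\E\big[\|S-S'\|_w^2\mathbf 1\{S,S'\in\cV'\}\big]\le\tau.
\]
Since $\cV$ is finite, there is a design $\bar w$ for which $\{S\in\cV:T\|S-\bar S\|_{\bar w}^2\le1\}$ has diameter at most $\omega(B,T)$. We claim that $(w^*+\bar w)/2$ has the required property.

Let $\cU$ satisfy the hypothesis for this design, with $|\cU|>\frac34|\cV|$. Then $\cU\cap\cV'$ contains more than half of $\cV$. By the last display, one of its members is at squared $\bar w$-distance at most $4\tau/3$ from $\bar S$. Squared $\bar w$-distances within $\cU$ are at most $\tau$. Every $S\in\cU$ therefore satisfies $\|S-\bar S\|_{\bar w}^2\le(1+\sqrt{4/3})^2\tau\le1/T$, which proves the claim.
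\end{proof}

Next we replace the design by tasks whose results need not be combined. We mix many short tasks with a few long ones, a device that goes back to Levin (1987). Write $\ell=\log N$, and assume $B\ge CH^2$, so that $1\le b\le B$ and $b\gtrsim B/\ell$.

\begin{lemma}\label{tasks}
Let $1\le T\le N$, $w\in\cW(B,T)$ and $\cV\subset\cS$ with $|\cV|\le\exp(H)$. There is a list of tasks with $\sum qK\lesssim HT\ell^5$ such that every pair $S,S'\in\cV$ with $\|S-S'\|_w^2>1/(10T)$ has $\delta(S,S')\ge1$ for some task on the list.
\end{lemma}

\begin{proof}
For each length $K\le T$, define a random set $\cG$ as follows. Give each probe of length $K$ an interval of length $(b/B)w_p$, and place these intervals disjointly in $[0,b)$. Draw one uniform point independently from each of $[0,1),\dots,[b-1,b)$. Let $\cG$ consist of the probes that are hit. Then $|\cG|\le b$, and no probe is hit more than twice.

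Fix a pair as in the statement, and put $x_p=\mu_p(S-S')^2\le1$. There are $O(\ell)$ lengths, so for one of them
\[
\sum_{K_p=K}\frac bBw_px_p\ge\alpha_K,\qquad\text{where }\alpha_K=\frac{cK}{T\ell^2}\le1.
\]
Let $y_j$ be the value of $x_p$ at the $j$th point, or zero if that point hits no probe. Put $Q=\sum_{p\in\cG}x_p\ge\frac12\sum_jy_j$. By independence,
\[
\E\min(Q,1)\ge\tfrac12\Big(1-\prod_j(1-\E y_j)\Big)\ge\tfrac12\big(1-\exp(-\alpha_K)\big)\ge\alpha_K/4.
\]
On the other hand, with $q$ ranging over the powers of two in $[1,16/\alpha_K]$,
\[
\min(Q,1)\le\frac{\alpha_K}8+\sum_q\frac2q\mathbf 1\{qQ\ge1\}.
\]
There are $O(\ell)$ such $q$, so one of them satisfies $\Pr(qQ\ge1)\gtrsim\alpha_Kq/\ell$.

For every $K$ and $q$, now draw $\lceil CH\ell/(\alpha_Kq)\rceil$ independent sets $\cG$. The probability that none of the resulting tasks separates a given pair is less than $\exp(-2H)$. Some realisation therefore separates all the required pairs. Each choice of $(K,q)$ contributes $O(H\ell K/\alpha_K)=O(HT\ell^3)$ to $\sum qK$, and there are $O(\ell^2)$ choices.
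\end{proof}

We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\xi$ and a real matrix $\Gamma$, with Frobenius norm $\|\Gamma\|_F$ and operator norm $\|\Gamma\|_{\rm op}$, it states that
\[
\Pr\big(|\xi^{\top}\Gamma\xi-\operatorname{tr}\Gamma|>x\big)
\le2\exp\big(-c\min\{x^2/\|\Gamma\|_F^2,\ x/\|\Gamma\|_{\rm op}\}\big).
\]

\begin{lemma}\label{concentrate}
Fix a task, a starting time and a unit vector $v\in\mathbb R^{\cG}$. If the data have SDF $S\le1$, the averages $\bar y_p$ of the periodograms satisfy
\[
\Pr\Big(\Big|\sum_{p\in\cG}v_p\big(\bar y_p-\mu_p(S)\big)\Big|>\frac1{20\sqrt q}\Big)\le2\exp(-cM).
\]
\end{lemma}

\begin{proof}
Let $F$ be the $2K\times K$ matrix with entries $h_te(-ft)$. Then $F^*F=2K\operatorname{diag}(h_t^2)$ has norm at most $8$. Extend $v$ by zeros. On one block, $\sum_pv_p\widehat S_p$ is the quadratic form with matrix $\operatorname{Re}(F^*\operatorname{diag}(v)F)$, whose Frobenius norm is at most $8$. The average over $Mq$ blocks has Frobenius norm at most $8/\sqrt{Mq}$ and operator norm at most $8/(Mq)$. The covariance matrix of the data has norm at most one, so standardising the data increases neither bound. Apply the Hanson--Wright inequality.
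\end{proof}

\begin{proposition}\label{upper}
Let $B\ge CH^2$, $n\le N$ and $T=n/(CH^4\ell^5)\ge1$. Run the algorithm of Section \ref{algorithm} with the lists obtained by applying Lemma \ref{tasks} to the designs of Lemma \ref{split}. It uses at most $n$ observations and $B$ bits. For every $S\in\cS$, its error is at most $2\omega(B,T)$ with probability at least $1-CN^{-1/2}$.
\end{proposition}

\begin{proof}
\emph{Observations.} Every round except the last removes at least a quarter of $\cV$, so there are $O(H)$ rounds. Each reads $O(MHT\ell^5)$ observations. The total is $O(H^4T\ell^5)$, which is at most $n$ if the constant in the definition of $T$ is large enough. In particular, each list has at most $N$ tasks, and $q,K\le N$.

\emph{Memory.} A record takes $O(H)$ bits. The records, the index of the current task and its starting time thus take $O(H^2)$ bits together. For each active probe we store $J_t$ and the running sum of periodograms, rounded to multiples of $N^{-10}$ and truncated at $N^{10}$. This takes $O(b\ell)$ bits, so the total is at most $B$. On the event $\max_t|X_t|\le N$, no truncation occurs, and rounding changes the vector of averages by $O(N^{-6})$ in Euclidean norm. This is less than $1/(20\sqrt q)$, since $T\ge1$ forces $N$ to be large.

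\emph{Accuracy.} Suppose first that the true SDF is a centre $S^\circ$ of the cover. The choice of a task depends on earlier data, which may be correlated with the data it reads. We therefore take a union bound over all possible records, task indices and starting times, and over the unit vectors in the directions $(\mu_p(S'-S^\circ))_{p\in\cG}$, for $S'$ a centre. There are $\exp(O(H^2))$ combinations. If the constant in $M$ is large enough, Lemma \ref{concentrate} shows that, with probability at least $1-C/N$, the computed error vector of every task has component at most $1/(10\sqrt q)$ in each of these directions.

Work on this event, and suppose that $S^\circ\in\cV$. Let $\varepsilon$ be the error vector of a task and let $x=(\mu_p(\widetilde S-S^\circ))_{p\in\cG}$. Since $\widetilde S$ fits at least as well as $S^\circ$, we have $|x|^2\le2\langle x,\varepsilon\rangle$. Hence $\delta(\widetilde S,S^\circ)\le1/5$, and $S^\circ$ lies in the ball around $\widetilde S$. It follows that neither step 2 nor step 3 ever removes $S^\circ$.

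Consider the set $\cU$ in the final round. For each task, any two large balls intersect, so $\delta(S,S')\le4/5$ for all $S,S'\in\cU$. By Lemma \ref{tasks}, $\|S-S'\|_w^2\le1/(10T)$ on $\cU$. Since $|\cU|>\frac34|\cV|$, Lemma \ref{split} gives $\diam\cU\le\omega(B,T)$. The output is thus within $\omega(B,T)$ of $S^\circ$.

For general $S\in\cS$, choose a centre with $\|S-S^\circ\|_2\le1/N$. The two covariance matrices of $(X_1,\dots,X_n)$ have eigenvalues in $[m,1]$, and their squared Frobenius distance is at most $n/N^2$. The two Gaussian laws therefore have divergence $O(1/N)$ and total variation distance $O(N^{-1/2})$. By (\ref{L2}), $T\|S-S^\circ\|_w^2\le1$ for every design. Taking $\bar S=S^\circ$ in the definition of $\omega$ gives $d(S,S^\circ)\le\omega(B,T)$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Put $T=n/(CH^4\ell^5)$. If $T<1$, then $\omega(B,T)=\diam\cS$ and any output suffices. Otherwise, with $C$ large enough, $N$ is so large that the failure probability in Proposition \ref{upper} is below $1/4$.
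\end{proof}

\begin{proof}[Proof of Theorem \ref{track}]
We may assume that $a_t\ge CH^4\ell^6$, since the upper bound is trivial otherwise. For each power of two $n\le N$, run a copy of the algorithm with $B'=cB/\ell$ bits. Restart it every $n$ steps, and keep its latest output $\widehat S^{(n)}$, which is arbitrary before the first run ends. Each output is a centre of the cover and takes $O(H)$ bits, so the total is at most $B$ bits. Put $r_n=2\omega(B',n/(CH^4\ell^5))$, which is nonincreasing in $n$.

Following Lepski (1990), output $\widehat S^{(n)}$ for the largest $n$ such that
\[
d(\widehat S^{(n)},\widehat S^{(n')})\le r_n+r_{n'}\qquad\text{for all }n'\le n.
\]
Let $n^*$ be the power of two with $2n^*\le a_t<4n^*$. For $n\le n^*$, the latest completed run lies within the current segment. By Proposition \ref{upper}, all these copies have $d(\widehat S^{(n)},S_t)\le r_n$, except with probability $O(\ell N^{-1/2})\le1/4$. On that event $n^*$ passes the test above, so the selected $n$ is at least $n^*$ and the error is at most $3r_{n^*}$. Dividing a design by $x\ge1$ shows that $\omega(B/x,T)\le\omega(B,T/x)$. This gives the stated upper bound.

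For the lower bound, let the current segment be independent of the earlier data, and fix the law of those data. They can then be treated as part of the seed, and Theorem \ref{main}(i) applies with $n=a_t$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersson, J. D. and Yehudayoff, A. (2025). On the space complexity of online convolution. arXiv:2505.00181.

Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.

Berg, T., Ordentlich, O. and Shayevitz, O. (2023). Statistical inference with limited memory: a survey. arXiv:2312.15225.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}.

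Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. \emph{FOCS}.

Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math. Statist.} 30.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. \emph{COLT}.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

Feldman, V. (2017). A general characterization of the statistical query complexity. \emph{COLT}.

Foster, D. J., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97.

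Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{STOC}.

Heged\H{u}s, T. (1995). Generalized teaching dimensions and the query complexity of learning. \emph{COLT}.

Issartel, Y., Ly, T. and Roueff, F. (2026). Interaction in private estimation for Gaussian time series: more pain, no gain. arXiv:2612.16890.

Issartel, Y. and Roueff, F. (2026). On the privacy cost for dependent Gaussian data: spectral density estimation under local differential privacy. arXiv:2608.24847.

Kazi, S. H., Adams, N. and Cohen, E. A. K. (2025). Online spectral density estimation. arXiv:2511.11296.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

Levin, L. A. (1987). One way functions and pseudorandom generators. \emph{Combinatorica} 7.

Pensia, A., Gupta, D., Verchand, K. A., Sharan, V. and Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

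Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Steinhardt, J., Valiant, G. and Wager, S. (2016). Memory, communication, and statistical queries. \emph{COLT}.

Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Xiao, H. and Wu, W. B. (2011). A single-pass algorithm for spectrum estimation with fast convergence. \emph{IEEE Trans. Inform. Theory} 57.
\par}

\end{document}
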